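\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of the Age Recursion and Scaling Laws for Gossip with Multiple Views of a Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the version age of information (AoI) in a finite gossip network where several nodes sample one source, and the sampling and gossip times form independent Poisson processes. Khojastepour, Mortaheb and Ulukus used stochastic hybrid systems to obtain a recursion for the average AoI of a set of nodes, and unrolled it to obtain scaling laws. We give a short, self-contained proof of the recursion and the laws. We list the past events, newest first, and cut the list at the most recent event that enters the set. The recursion is the expectation of the resulting identity. The argument uses neither differential equations nor percolation, and it also proves that the average converges. The scaling laws then follow from two one-line inequalities, without solving the recursion. Let a fixed total sampling rate be split equally among the sensing nodes. If all $n$ nodes sense, the average AoI of a node is $O(\sqrt n)$ on a ring with a fixed link rate, and $O(\log n)$ on a fully connected network with a link rate of order $1/n$. On a line or ring with a fixed link rate, $q$ sensing nodes and at most $d$ consecutive non-sensing nodes, it is $O(d+q)$, which we sharpen to $O(d+\sqrt{q(d+1)})$.
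\end{abstract}

\section{Introduction}
Suppose that a group of sensors follows a changing quantity, and that they pass their readings to one another at random times. The age of information (AoI) \cite{kaul} measures how stale a reading is. Its discrete counterpart, the \emph{version age}, counts the newer readings that a node has missed. For a network fed by one source node, Yates \cite{yates} found a recursion for the average version age of a set of nodes, and deduced logarithmic growth in the fully connected network. The $O(\sqrt n)$ bound for the ring was proved in \cite{buyukates}, and further topologies were treated in \cite{tradeoff}.

Khojastepour, Mortaheb and Ulukus \cite{kmu} allowed \emph{multiple views} of the source: any number of nodes may sample it, and every sample is a new version. Their main result is a recursion for this model, with scaling laws for ring, line and fully connected networks. As in \cite{yates}, the recursion comes from Dynkin's formula for a stochastic hybrid system (SHS) by setting a derivative to zero, a step which presupposes convergence. The ring and line laws come from unrolling the recursion into sums of products and estimating these with Stirling's formula and the gamma function.

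A second route is known for a single view. Maranzatto and Michelen \cite{mm} reversed time and coupled the network with Dijkstra's algorithm, showing that the time-based age is a first passage percolation time. From that theorem, Maranzatto and Ulukus \cite{mu} recovered Yates's recursion by conditioning on which boundary edge of the set rings first, an idea that they trace to Dhar \cite{dhar}. Theirs is the proof closest to ours.

In this paper, we show that neither SHS nor percolation is needed. The version age depends only on the order of the events, so we work with a list of independent labels and discard the times. Cutting this list once gives the recursion, for arbitrary rates, with a geometric mean value as the only computation. The same cut gives two inequalities, from which each scaling law follows in a few lines. We also obtain a sharper bound for the line, and an exact comparison with the single-view network.

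Several ingredients have precedents. Looking backward and conditioning on a boundary event are taken from \cite{mm,mu}; here they are applied directly to the list of events. Obtaining a steady state as a monotone limit from the past is the device of Loynes \cite{loynes}; see also \cite{df}. Bounding a set by its worst one-node extension appears in \cite[Lemma~1]{tradeoff}. Balancing the size of a neighborhood against the time needed to cross it appears in \cite{mm,nonpoisson}. None of the results of these papers is used in our proofs.

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:derivation} proves the recursion and the two inequalities. Sections~\ref{sec:ring}, \ref{sec:line} and \ref{sec:full} apply them to ring, line and fully connected networks.

\section{Preliminaries}\label{sec:prelim}
The nodes are $\N=\{1,\dots,n\}$. Each ordered pair $(i,j)$ carries a Poisson point process (PPP) of finite rate $\lambda_{ij}\ge0$, and these processes are independent. A point of this process is an \emph{event} with \emph{label} $(i,j)$. The sensing nodes form the set $I=\{j:\lambda_{jj}>0\}$, assumed nonempty. For $i\ne j$, we say that there is a \emph{link} from $i$ to $j$ if $\lambda_{ij}>0$.

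Node $i$ holds version $V_i(t)$. For a nonempty set $S\subseteq\N$, let $V_S=\max_{i\in S}V_i$. The version AoI of $S$ is $X_S=V_\N-V_S=\min_{i\in S}X_i$. There are two kinds of events.
\begin{itemize}
\item A \emph{sample} $(j,j)$ sets $V_j$ to $V_\N+1$. Thus $X_j$ becomes $0$ and every other age increases by $1$.
\item A \emph{gossip} $(i,j)$, $i\ne j$, sets $V_j$ to $\max(V_i,V_j)$. Thus $X_j$ becomes $\min(X_i,X_j)$.
\end{itemize}
All versions are initially $0$; we check below that this choice does not matter. The total sampling rate, the sampling rate inside $S$, and the gossip rate into $S$ are
\begin{align*}
\Lambda=\sum_{j\in \N}\lambda_{jj},\qquad
\sigma_S=\sum_{j\in S}\lambda_{jj},\qquad
\mu_S=\sum_{i\notin S,\,j\in S}\lambda_{ij}.
\end{align*}
Averages take values in $[0,\infty]$, with $0\cdot\infty=0$ and $a/0=\infty$ for $a>0$.

We use one textbook fact \cite{kingman}: finitely many independent PPPs merge into one PPP whose labels are independent and identically distributed (i.i.d.), independent of the event times, with probabilities proportional to the rates.

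\section{Main Result}
\subsection{Derivation of Average AoI}\label{sec:derivation}
\emph{List the past.} Let $w=(w_1,w_2,\dots)$ be i.i.d.\ labels with the above law, read as a history with the newest event first. Let $A^m_S(w)$ be the age of $S$ after $w_m,\dots,w_1$ are applied, in this order, to the zero age vector. Given that $m$ events occur by time $t$, the age $X_S(t)$ has the law of $A^m_S$.

Both update rules preserve the coordinatewise order of age vectors. Applying $w_{m+1}$ first only replaces the zero vector by a nonnegative one, so $A^m_S$ is nondecreasing in $m$. Call its limit $A_S$. The number of events tends to infinity with $t$, so monotone convergence gives
\begin{align}\label{eq:limit}
v_S:=\lim_{t\to\infty}\E[X_S(t)]=\E[A_S].
\end{align}

\emph{Cut at the last entry.} An \emph{entry} of $S$ is a sample in $S$ or a gossip into $S$ from outside. Entries have total rate $\sigma_S+\mu_S$, and no other event changes $V_S$. If this rate is zero, then $V_S$ never changes and $v_S=\infty$. Otherwise, let $w_\tau$ be the most recent entry, let $G$ be the number of samples among $w_1,\dots,w_{\tau-1}$, and let $w'=(w_{\tau+1},w_{\tau+2},\dots)$.

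If $w_\tau$ is a sample, it leaves $S$ with age $0$. If it is a gossip from $i$, it leaves $S$ with the age that $S\cup\{i\}$ had just before. After that, $V_S$ stays fixed while $V_\N$ grows by $G$. This holds for every history length $m\ge\tau$, so in the limit
\begin{align}\label{eq:cut}
A_S(w)=G+\begin{cases}
0,& w_\tau\text{ is a sample},\\
A_{S\cup\{i\}}(w'),& w_\tau\text{ is a gossip from }i.
\end{cases}
\end{align}

\emph{Take expectations.} Because the labels are i.i.d., $w_\tau$ equals a given entry $(i,j)$ with probability $\lambda_{ij}/(\sigma_S+\mu_S)$, and $w'$ is a copy of $w$ independent of $w_\tau$. The variable $G$ counts samples outside $S$ until an entry is met, so it is geometric with mean $(\Lambda-\sigma_S)/(\sigma_S+\mu_S)$. The expectation of \eqref{eq:cut} is therefore the recursion of \cite[Prop.~1]{kmu}, and we have proved the following.

\begin{proposition}\label{prop:main}
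For every network of Section~\ref{sec:prelim} and every nonempty $S\subseteq\N$, the limit $v_S=\lim_{t\to\infty}\E[X_S(t)]$ exists in $[0,\infty]$, and
\begin{align}\label{eq:main}
v_S=\frac{\sum_{j\notin S}\lambda_{jj}+\sum_{i\notin S,\,j\in S}\lambda_{ij}\,v_{S\cup\{i\}}}
{\sum_{j\in S}\lambda_{jj}+\sum_{i\notin S,\,j\in S}\lambda_{ij}}.
\end{align}
\end{proposition}

\begin{example}
Let $S=\{3\}$ and $w=((1,1),(1,2),(2,2),(2,3),\dots)$. The most recent entry is $w_4=(2,3)$, and two samples have been taken since. Hence $A_{\{3\}}(w)=2+A_{\{2,3\}}(w_5,w_6,\dots)$.
\end{example}

We add three remarks, none of which is needed for the scaling laws. First, \eqref{eq:main} determines every $v_S$ by downward induction from $v_\N=0$. If $S$ contains a sensing node, or can be reached from one along links, then $S$ and all its supersets have positive denominators, so $v_S$ is finite. If $|I|>1$, the numerator is positive for every single node, so every node has nonzero average AoI. This is \cite[Prop.~2]{kmu}.

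Second, any fixed initial state gives the same limit. Shift the initial versions so that they lie in $[-K,0]$ with maximum $0$. Their positive parts then evolve exactly as the versions in the zero start. The age of $S$ thus exceeds its zero-start value $X_S(t)$ by an amount in $[0,K]$, and this amount is $0$ unless $X_S(t)=V_\N(t)$. If $v_S<\infty$, the probability of this event tends to $0$ by Markov's inequality, since $\E[X_S(t)]\le v_S$ and $V_\N(t)\to\infty$. If $v_S=\infty$, both means diverge.

Third, \cite{kmu} observes, by comparing growth rates, that distributing the sensing loses nothing. This can be made exact. Form the \emph{single-view counterpart} of a network by adding a node $0$, which is now the only sensing node, samples at rate $\Lambda$, and gossips to each $j\in\N$ at the former sampling rate $\lambda_{jj}$. The other links are unchanged. Let $u_S$ be the average AoI of $S\subseteq\N$ in this network. Sets containing node $0$ have age zero, so Proposition~\ref{prop:main} gives
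\begin{align*}
u_S=\frac{\Lambda+\sum_{i\in\N\setminus S,\,j\in S}\lambda_{ij}\,u_{S\cup\{i\}}}{\sigma_S+\mu_S},
\end{align*}
which is \cite[Thm.~1]{yates}. Adding $1$ to both sides of \eqref{eq:main} shows that $v_S+1$ obeys the same recursion. By downward induction, $u_S=v_S+1$ for every nonempty $S$, in every topology.

We now turn to the two inequalities. The age of $S$ is at most the number of samples taken since the most recent sample in $S$, and this number is geometric with mean $(\Lambda-\sigma_S)/\sigma_S$. That gives \eqref{eq:sense} below. Deleting $\sigma_S$ from the denominator of \eqref{eq:main} gives \eqref{eq:grow}.

\begin{proposition}\label{prop:bounds}
For every nonempty $S\subseteq\N$,
\begin{align}
v_S&\le\frac{\Lambda}{\sigma_S}-1 &&\text{if }\sigma_S>0,\label{eq:sense}\\
v_S&\le\frac{\Lambda-\sigma_S}{\mu_S}+\max_i v_{S\cup\{i\}} &&\text{if }\mu_S>0,\label{eq:grow}
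\end{align}
where the maximum is over the nodes $i\notin S$ with a link into $S$.
\end{proposition}

In each topology below, we start from one node, grow the set with \eqref{eq:grow}, and stop with \eqref{eq:sense} once the set holds enough sensing nodes.

\subsection{Ring Network}\label{sec:ring}
Let $n\ge3$ nodes form a ring. Each samples at rate $\Lambda/n$ and gossips to each of its two neighbors at rate $\eta>0$. By symmetry, all arcs of $k$ nodes have the same average AoI $v_k$. An arc with $k<n$ has $\mu_S=2\eta$, so \eqref{eq:grow} gives $v_k\le\Lambda/(2\eta)+v_{k+1}$. Also, \eqref{eq:sense} gives $v_k\le n/k-1$. Growing the arc to $k=\lceil\sqrt n\rceil$ nodes, we get
\begin{align}\label{eq:ring}
v_1\le(k-1)\frac{\Lambda}{2\eta}+\frac nk-1\le\Big(1+\frac{\Lambda}{2\eta}\Big)\sqrt n-1.
\end{align}
This is $O(\sqrt n)$ for fixed $\Lambda/\eta$. In the case $\Lambda=2\eta$ treated in \cite{kmu}, it reads $v_1\le2\sqrt n-1$, which improves on the bound $n!\,e^n/n^n\sim\sqrt{2\pi n}$ obtained there.

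\subsection{Line Network}\label{sec:line}
Let $n$ nodes form a line, with gossip at rate $\eta>0$ in each direction between neighbors. There are $q\ge1$ sensing nodes in arbitrary positions, each sampling at rate $\Lambda/q$. The longest run of non-sensing nodes has length $d$.

Let $\overline v_k$ be the largest average AoI of a segment of $k$ consecutive nodes. A segment with $k<n$ has $\mu_S\ge\eta$, and adding a neighbor yields another segment. Hence \eqref{eq:grow} gives $\overline v_k\le\Lambda/\eta+\overline v_{k+1}$. For an integer $1\le r\le q$, a segment of $k=\min\{r(d+1),n\}$ nodes holds at least $r$ sensing nodes, so \eqref{eq:sense} gives $\overline v_k\le q/r-1$. Therefore
\begin{align}\label{eq:line-r}
\overline v_1\le\big(r(d+1)-1\big)\frac{\Lambda}{\eta}+\frac qr-1.
\end{align}
Taking $r=1$, every node has average AoI at most
\begin{align}\label{eq:line}
d\,\frac{\Lambda}{\eta}+q-1.
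\end{align}
For fixed $\Lambda/\eta$, this is the $O(d+q)$ law of \cite{kmu}. In particular, $q=O(\sqrt n)$ sensing nodes achieve $O(\sqrt n)$ at every node, under any placement with $d=O(\sqrt n)$. The argument applies unchanged to a ring, with arcs in place of segments, $2\eta$ in place of $\eta$, and runs measured around the ring.

A better choice in \eqref{eq:line-r} is $r=\lceil\sqrt{q/(d+1)}\,\rceil$, which gives
\begin{align}\label{eq:line-sharp}
\overline v_1\le d\,\frac{\Lambda}{\eta}+\Big(1+\frac{\Lambda}{\eta}\Big)\sqrt{q(d+1)}.
\end{align}
For example, when every second node senses and $\Lambda/\eta$ is fixed, \eqref{eq:line-sharp} is $O(\sqrt n)$, whereas \eqref{eq:line} is of order $n$.

The term in $d$ cannot be removed. Let $j$ be a middle node of a run of $d\ge1$ non-sensing nodes. Any segment $S$ that contains $j$ and has at most $\lceil d/2\rceil$ nodes lies inside the run, so $\sigma_S=0$ and $0<\mu_S\le2\eta$. Then \eqref{eq:main} gives $v_S\ge\Lambda/(2\eta)+\min_i v_{S\cup\{i\}}$, with the minimum over the neighbors of $S$. Applying this $\lceil d/2\rceil$ times yields $v_{\{j\}}\ge d\Lambda/(4\eta)$. Thus, for fixed $\Lambda/\eta$, the condition $d=O(\sqrt n)$ is necessary for all nodes to have average AoI $O(\sqrt n)$.

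\subsection{Fully Connected Network}\label{sec:full}
Let each node sample at rate $\lambda>0$ and gossip to each other node at rate $\eta>0$, and put $\alpha=\lambda/\eta$. By symmetry, all sets of $k$ nodes have the same average AoI $v_k$. Such a set has $\Lambda-\sigma_S=(n-k)\lambda$ and $\mu_S=k(n-k)\eta$. So \eqref{eq:grow} gives $v_k\le\alpha/k+v_{k+1}$ for $k<n$. Since $v_n=0$,
\begin{align}\label{eq:full}
v_1\le\alpha\sum_{k=1}^{n-1}\frac1k\le\alpha(1+\log n).
\end{align}
With $\lambda=\Lambda/n$ and $\Lambda$ fixed, this covers the three regimes of \cite{kmu} at once. The average AoI is $O(\log n)$ when $\eta$ is of order $1/n$, it is $O((\log n)/n)$ when $\eta$ is constant, and it is $O(n\log n)$ when $\eta$ is of order $1/n^2$.

For $\alpha=1$, we also recover the exact value found in \cite{kmu}. In this case \eqref{eq:main} reads $(n-k+1)v_k-(n-k)v_{k+1}=n/k-1$. Summing over $1\le k<n$ gives $v_1=\sum_{k=2}^n1/k\le\log n$.

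\section{Conclusion}
For Poisson gossip with multiple views, the age of a set is the number of samples since its most recent entry plus the age that this entry left it with. The expectation of this identity is the recursion of \cite{kmu}, and monotonicity supplies the convergence. Two immediate inequalities then give the ring, line and fully connected scaling laws with explicit constants.

\end{document}
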